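\documentclass[10pt]{article}
\usepackage[letterpaper,margin=0.875in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\yv}{y^{(\mathrm{val})}}

\begin{document}

\title{Exact Data Shapley for Weighted Nearest Neighbor Regression:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data Shapley scores a training point by its average effect on the utility of a model. Lyu and Peng (2026) proved that
for weighted $K$-nearest-neighbor (KNN) regression, with the squared loss, real targets and $W$ weight levels, all $N$
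scores can be found exactly in $O(WK^2N)$ time and $O(WK^2+N)$ space after sorting. Their proof tracks the neighbor
that a point displaces. This produces one table for each pair of points, and a second argument, by inclusion and
exclusion, is needed to merge the tables. We prove the same theorem in about a page, without ever identifying the
displaced neighbor. We cut each subset at the point being valued. The nearer and the farther parts then fill one table
each, and each table obeys a two-term recurrence. The same recurrences give the known results for classification and
for continuous weights. They also give a bound on the floating-point error of a linear-time algorithm, which the
earlier analysis did not provide.
\end{abstract}

\section{Introduction}
\label{sec:intro}

How much of a model's performance is owed to each of its training points? Data Shapley \citep{ghorbani2019} answers
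with the Shapley value \citep{shapley1953} of a game whose players are the points. The definition is a sum over
exponentially many subsets, so efficient exact algorithms depend on the structure of the model.

\textbf{KNN-Shapley.} The $K$-nearest-neighbor (KNN) model has such structure. \citet{jia2019} value all $N$ points of
an unweighted KNN model in $O(N\log N)$ time. For hard-label classifiers whose weights take $W$ levels,
\citet{wang2024} need $O(WK^2N^2)$ time.

\textbf{Weighted KNN.} Weighted regression was settled by \citet{lyupeng2026}, in $O(WK^2N)$ time after sorting. They
deal with the denominator of the weighted average by keeping three moments for each total weight. That step is short.
Most of their proof serves to rewrite the Shapley sum and to make the time linear in $N$. They first ask whether point
$i$ joins the neighbors or displaces some point $e$. The resulting formula calls for a table of the points nearer than
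$e$, other than $i$, for every pair $(i,e)$. To share these tables, they expand each as an alternating sum over
repeated copies of $i$, exchange this sum with the sum over $e$, and accumulate two further families of tables. We know
of no other proof of the theorem.

\textbf{This paper.} We show that the pairs $(i,e)$ need not arise. Suppose that a subset has $s<K$ points nearer than
$i$. Its farther points then compete for $K-s$ places if $i$ is absent, and for $K-1-s$ places if $i$ is present. This
description is valid whether or not a neighbor is displaced, and it separates the two sides of $i$. Every table that
it needs belongs to a prefix or a suffix of the sorted points, so the first algorithm it suggests is already linear in
$N$. Table~\ref{tab:compare} compares the two proofs. We keep the three moments of Lyu and Peng, and the use of a
forward and a backward table follows \citet{uno2012}. No result of either paper is assumed.

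\begin{table}[t]
\caption{The two proofs of Theorem~\ref{thm:sq}. They give the same time and space under the same hypotheses.}
\label{tab:compare}
\centering
\small
\begin{tabular}{@{}lll@{}}
\toprule
Step & Lyu and Peng (Appendices B.1 to B.5) & This paper (Appendix~\ref{app:main}) \\
\midrule
Denominator & three moments per total weight & the same \\
Formula for a value & a sum for joining and a sum over displaced points & one sum of at most $K$ terms \\
Sets in the formula & one for each pair $(i,e)$ & prefixes and suffixes \\
From $N^2$ to $N$ & alternating expansion, accumulated tables & no such step \\
Tables maintained & nine & two \\
\bottomrule
\end{tabular}
\end{table}

\textbf{Exact values from two tables (Sections~\ref{sec:product} and~\ref{sec:exact}).} We prove the main theorem of
Lyu and Peng in full, including its space bound. The whole proof is in Appendix~\ref{app:main}. Their results for soft
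and hard labels follow by changing the data fed to the algorithm. With more memory, the algorithm also admits a short
rounding-error analysis.

\textbf{Continuous weights (Section~\ref{sec:cont}).} The same algorithm, run on $3\times3$ matrices, proves their
approximation theorem for real weights. We do not revisit their lower bounds or their experiments.

\section{Preliminaries}
\label{sec:prelim}

\textbf{Data Shapley.} We fix a query and name the training points $1,\dots,N$ from the nearest to the farthest, with
ties resolved in a fixed order. Write $[i]=\{1,\dots,i\}$ and $(i,N]=\{i+1,\dots,N\}$. For a utility $v$ on the subsets
of $[N]$, the Shapley value of point $i$ is
\begin{equation}
\phi_i=\sum_{S\subseteq[N]\setminus\{i\}}c_N(|S|)\,\bigl[v(S\cup\{i\})-v(S)\bigr],
\qquad
c_n(s)=\frac{s!\,(n-1-s)!}{n!}\quad(0\le s<n).
\label{eq:shapley}
\end{equation}
The coefficients in this sum add up to $1$, since each of the $N$ subset sizes receives $1/N$.

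\textbf{Weighted KNN regression.} Point $j$ has a real target $y_j$ and, in units of the grid, a weight
$a_j\in\{1,\dots,W\}$. Let $N_k(S)$ consist of the $\min(k,|S|)$ smallest elements of $S$. A nonempty subset $S$
predicts the weighted mean of the targets in $N_K(S)$, and the empty set predicts a default $y_\emptyset$. The utility
is minus the squared distance from the prediction to the query's target $\yv$. Put
\[
r_j=a_j\,(y_j-\yv),\qquad A(C)=\sum_{j\in C}a_j,\qquad R(C)=\sum_{j\in C}r_j .
\]
Then
\begin{equation}
v(S)=-\frac{R(N_K(S))^2}{A(N_K(S))^2}\quad(S\ne\emptyset),
\qquad v(\emptyset)=-(y_\emptyset-\yv)^2 .
\label{eq:utility}
\end{equation}
We assume $1\le K\le N$, because every larger $K$ gives the same utility as $K=N$. As in \citet{lyupeng2026}, time is
measured in arithmetic operations and space in stored numbers.

\section{The Squared Loss Is a Matrix Product}
\label{sec:product}

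What does the algorithm need to know about the loss? Only that the neighbors can be processed one after another, each
by a cheap linear map.

\begin{definition}
\label{def:product}
A utility has a \emph{product form of dimension $d$} if there are a row vector $\alpha$, a column vector $\beta$ and
$d\times d$ matrices $G_1,\dots,G_N$ such that
\begin{equation}
v(S)=\alpha\,G(N_K(S))\,\beta\qquad\text{for all }S\subseteq[N].
\label{eq:product}
\end{equation}
Here $G(C)$ is the product of the $G_j$ with $j\in C$, in increasing order of $j$, and $G(\emptyset)=I$. We require
that $\alpha$ and $\beta$ can be written down in $O(d)$ time. We also require that each $G_j$ is specified by $O(1)$
numbers, from which its product with a row or a column vector takes $O(d)$ time.
\end{definition}

\textbf{Three moments as a matrix.} The moment update of Lyu and Peng is the identity
\begin{equation}
\bigl(1,\;R,\;R^2\bigr)\,P(r)=\bigl(1,\;R+r,\;(R+r)^2\bigr),
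\qquad
P(r)=\begin{pmatrix}1&r&r^2\\0&1&2r\\0&0&1\end{pmatrix}.
\label{eq:P}
\end{equation}
To remember the total weight as well, we use one block of three coordinates for each of its values $0,\dots,KW$. The
matrix $G_j$ advances a triple by $a_j$ blocks and multiplies it by $P(r_j)$.

\begin{lemma}
\label{lem:product}
The utility~\eqref{eq:utility} has a product form of dimension $3(KW+1)$.
\end{lemma}

This is the only place where the proof uses the weights, the targets or the loss.

\section{Exact Values from Two Tables}
\label{sec:exact}

Let $v$ have a product form of dimension $d$. We cut the Shapley sum at point $i$ (Section~\ref{sec:cut}), move the cut
by one position (Section~\ref{sec:move}), and sweep it across the training set (Section~\ref{sec:sweep}).

\subsection{The Value as One Sum}
\label{sec:cut}

A subset that avoids $i$ consists of a nearer part $C\subseteq[i-1]$ and a farther part $T\subseteq(i,N]$. We sum over
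the two kinds of parts separately:
\begin{align}
F_i(s)&=\sum_{C\subseteq[i],\ |C|=s}\alpha\,G(C)
&&(0\le i\le N,\ \ s\ge0),
\label{eq:F}\\
H_i(s,k)&=\sum_{T\subseteq(i,N]}c_N(s+|T|)\,G(N_k(T))\,\beta
&&(0\le s<i\le N,\ \ k\ge0).
\label{eq:H}
\end{align}
In $H_i(s,k)$, the index $s$ counts the points of the subset that precede $T$, and $k$ counts the places left for $T$
among the neighbors. The Shapley coefficient is part of the sum.

\begin{proposition}
\label{prop:cut}
For every $i\in[N]$,
\begin{equation}
\phi_i=\sum_{s=0}^{\min(K,i)-1}F_{i-1}(s)\,\bigl[\,G_i\,H_i(s,K-1-s)-H_i(s,K-s)\,\bigr].
\label{eq:cut}
\end{equation}
\end{proposition}

In words, point $i$ inserts its own factor and takes one place from the farther points. For example, let $N=3$ and
$K=i=2$. Then $F_1(1)=\alpha G_1$, $H_2(1,0)=\frac12\beta$ and $H_2(1,1)=\frac16\beta+\frac13G_3\beta$, so the term
$s=1$ is
\[
\tfrac12v(\{1,2\})-\tfrac16v(\{1\})-\tfrac13v(\{1,3\}).
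\]
It accounts both for $S=\{1\}$, where point $2$ finds a free place, and for $S=\{1,3\}$, where it displaces point $3$.

\subsection{Moving the Cut}
\label{sec:move}

Both sums are updated by asking whether one further point is present.

\begin{lemma}
\label{lem:rec}
For $i,s\ge1$ in the first line, and for $k\ge1$ and $0\le s<i-1$ in the second,
\begin{align}
F_i(s)&=F_{i-1}(s)+F_{i-1}(s-1)\,G_i,
\label{eq:Frec}\\
H_{i-1}(s,k)&=H_i(s,k)+G_i\,H_i(s+1,k-1).
\label{eq:Hrec}
\end{align}
The boundary values are
\begin{equation}
F_i(0)=\alpha,\qquad F_0(s)=0\ \ (s\ge1),\qquad H_N(s,k)=c_N(s)\,\beta,\qquad H_i(s,0)=c_i(s)\,\beta .
\label{eq:boundary}
\end{equation}
\end{lemma}

The recurrence~\eqref{eq:Hrec} preserves $s+k$, and~\eqref{eq:cut} reads only entries with $s+k\in\{K-1,K\}$. This is
why the time is linear in $N$: subsets of all sizes contribute, but no index beyond $K$ is ever needed. From now on,
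the \emph{table} $F_i$ means the $K$ vectors $F_i(s)$ with $s<K$. The \emph{table} $H_i$ means the at most $2K+1$
vectors $H_i(s,k)$ with $s<i$ and $s+k\in\{K-1,K\}$.

\subsection{One Sweep for All Points}
\label{sec:sweep}

Filling all the tables and evaluating~\eqref{eq:cut} already gives the claimed time. To save space, we let both tables
travel in the same direction, by solving~\eqref{eq:Frec} for the earlier one:
\begin{equation}
F_{i-1}(0)=\alpha,\qquad F_{i-1}(s)=F_i(s)-F_{i-1}(s-1)\,G_i\quad\text{for }s=1,\dots,K-1\text{ in this order}.
\label{eq:undo}
\end{equation}

\begin{algorithm}[h]
\caption{All Shapley values of a utility in product form. Each new table replaces the one it is computed from.}
\label{alg:sweep}
\begin{algorithmic}[1]
\State set up $F_0$ and $H_N$ by~\eqref{eq:boundary}
\State \textbf{for} $i=1,\dots,N$ \textbf{do} compute $F_i$ from $F_{i-1}$ by~\eqref{eq:Frec}
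\For{$i=N,\dots,1$}
  \State recover $F_{i-1}$ from $F_i$ by~\eqref{eq:undo}
  \State output $\phi_i$ by~\eqref{eq:cut}
  \State \textbf{if} $i>1$ \textbf{then} compute $H_{i-1}$ from $H_i$ by~\eqref{eq:Hrec} and~\eqref{eq:boundary}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:sweep}
Given a product form of dimension $d$, Algorithm~\ref{alg:sweep} outputs $\phi_1,\dots,\phi_N$ in $O(dKN)$ time and
$O(dK+N)$ space.
\end{proposition}

With Lemma~\ref{lem:product}, this is the main theorem.

\begin{theorem}[{\citealp[Theorem~1]{lyupeng2026}}]
\label{thm:sq}
Consider weighted KNN regression with the squared loss, arbitrary real targets and $W$ weight levels. Once the points
are sorted by distance, $O(WK^2N)$ time and $O(WK^2+N)$ space suffice to compute all $N$ Shapley values exactly.
\end{theorem}

\textbf{Floating-point arithmetic.} Lyu and Peng report that their alternating sum loses accuracy as $K$ grows, and
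they prove no rounding bound for their linear-time algorithms. Our sweep has no alternating sum, and it
uses~\eqref{eq:undo} only to save memory. The \emph{stored variant} keeps all the $F_i$ from the first pass instead. It
takes the same time and $O(WK^2N)$ space.

\begin{proposition}
\label{prop:float}
In the setting of Theorem~\ref{thm:sq}, let all $y_j$ and $y_\emptyset$ lie within $B$ of $\yv$. Suppose that the
inputs and the integers up to $\max(N,KW)$ are represented exactly, and that every floating-point operation has relative
error at most $u$. There is a $J=O(N+KW)$ such that, if $Ju<1$, the stored variant returns every value within
$2B^2Ju/(1-Ju)$.
\end{proposition}

\textbf{Relation to earlier derivations.} The closest precedent for Proposition~\ref{prop:cut} is a secondary algorithm
of \citet[Appendix~C.3]{lyupeng2026} for continuous weights, which also cuts at $i$ and counts the places left. It works
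at a fixed inclusion probability, and it recovers the Shapley coefficients from the integral of \citet{owen1972} with
$\lceil N/2\rceil$ quadrature nodes. It is therefore quadratic in $N$. Placing the coefficient inside~\eqref{eq:H}
removes the integral, and the boundary value at $k=0$ keeps the table small. Appendix~\ref{app:related} gives further
credits.

\subsection{Classification}

Now let the targets be classes. The \emph{soft-label} utility is the fraction of the weight of $N_K(S)$ that belongs to
the query's class, and it is $0$ for $S=\emptyset$. With two classes, the \emph{hard-label} utility is $0$ if the other
class outweighs the query's class in $N_K(S)$, and $1$ otherwise. Both have product forms of dimension $O(KW)$.

\begin{corollary}[{\citealp[Corollaries~1 and~2]{lyupeng2026}}]
\label{cor:class}
The bounds of Theorem~\ref{thm:sq} also hold for soft labels with any number of classes, and for hard labels with two
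classes.
\end{corollary}

\section{Continuous Weights}
\label{sec:cont}

Here real weights $w_j>0$ take the place of the $a_j$ in $r_j$, $A$ and $R$, so the total weight can no longer index a
block.

\textbf{The idea.} Following Lyu and Peng, we approximate $1/A^2$ by a sum of exponentials $e^{-tA}$. For each $t$, the
function $R^2e^{-tA}$ has a product form of dimension $3$, with $G_j=e^{-tw_j}P(r_j)$, and
Proposition~\ref{prop:sweep} applies unchanged. We choose the exponentials by the trapezoidal rule in $\log t$, as
\citet{beylkin2010} do. The nodes then form a geometric progression.

\begin{theorem}[{\citealp[Theorem~2]{lyupeng2026}}]
\label{thm:cont}
Let $0<w_{\min}\le w_j\le w_{\max}$ and $|y_j-\yv|\le B$ for all $j$. Let $0<\varepsilon\le B^2$ and
$\lambda=1+\log(B^2/\varepsilon)$. After sorting, $O(NKL)$ exact arithmetic operations and exponentials give all
squared-loss values to within $\varepsilon$, where $L=O\bigl(\lambda\,(\lambda+\log(Kw_{\max}/w_{\min}))\bigr)$.
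\end{theorem}

\section{Conclusion}

Exact Data Shapley values for weighted KNN regression follow from one cut in the defining sum and two recurrences.
Counting the places left for the farther points makes it unnecessary to know which neighbor is displaced. The tables
for pairs of points then disappear, together with the argument that merges them. The proof applies to every utility in
product form, whether or not its matrices commute.

\section*{Use of Generative AI}
A generative AI model developed the proofs and wrote this paper. No code was run, and no claim rests on an experiment.

\appendix

\section{Related Work}
\label{app:related}

\textbf{KNN-Shapley.} The statements of Theorems~\ref{thm:sq} and~\ref{thm:cont} and of Corollary~\ref{cor:class} are
due to \citet{lyupeng2026}, and Lemma~\ref{lem:product} is their grouping by total weight in matrix notation. The last
boundary value in~\eqref{eq:boundary} expresses the familiar fact that null players can be deleted from a game. They
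obtain this identity from a Beta integral. Our contribution is the shorter route from the definition of the value to the
linear running time, together with Proposition~\ref{prop:float}.

\textbf{Forward and backward tables.} \citet{uno2012} computes the power indices of all players of a weighted voting
game by combining a table of the earlier players with a table of the later ones. We took from that algorithm the idea
of letting the backward table carry the Shapley coefficients. There the size index runs up to the number of players,
and the time for the Shapley--Shubik index is quadratic in that number. Reversing an update, as in~\eqref{eq:undo}, goes
back to \citet{mann1962}. For nearest neighbors, tables shared by all points are used by \citet{zhang2026} for the
Banzhaf value without weights, and by \citet{lyu2023} for additive utilities. In both works the points enter a subset
independently, so no coefficient couples the two sides of the cut.

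\textbf{Matrix products.} The form~\eqref{eq:product} is that of a weighted automaton \citep{schutzenberger1961} that
reads the neighbors in order. \citet{marzouk2024} compute SHAP scores of weighted automata in polynomial time. We borrow
only the notation from this theory.

\section{Proofs for Sections~\ref{sec:product} and~\ref{sec:exact}}

\subsection{Proof of Theorem~\ref{thm:sq}}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
Divide the coordinates into blocks $\omega=0,\dots,KW$ of three each. Let $G_j$ have the matrix $P(r_j)$ in every block
position $(\omega,\omega+a_j)$ with $\omega+a_j\le KW$, and zeros elsewhere. It is specified by $a_j$ and $r_j$, and
multiplying a vector by it takes $O(1)$ operations per block. Let $\alpha$ be $(1,0,0)$ in block $0$ and zero elsewhere.
Let $\beta$ be $(v(\emptyset),0,0)^\top$ in block $0$ and $(0,0,-1/\omega^2)^\top$ in each block $\omega\ge1$.

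If $|C|\le K$, then $A(C)\le KW$. By~\eqref{eq:P} and induction on $|C|$, the vector $\alpha G(C)$ is therefore
$(1,R(C),R(C)^2)$ in block $A(C)$ and zero elsewhere. Its product with $\beta$ is $v(\emptyset)$ if $C$ is empty, and
$-R(C)^2/A(C)^2$ otherwise. For $C=N_K(S)$ this is~\eqref{eq:utility}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cut}]
Each $S$ in~\eqref{eq:shapley} is uniquely $C\cup T$ with $C\subseteq[i-1]$ and $T\subseteq(i,N]$. Put $s=|C|$, so that
$s<i$. If $s\ge K$, then $S$ and $S\cup\{i\}$ both have the neighbors $N_K(C)$, and $S$ contributes zero. If $s<K$, then
\[
N_K(S\cup\{i\})=C\cup\{i\}\cup N_{K-1-s}(T),\qquad N_K(S)=C\cup N_{K-s}(T),
\]
where the parts are listed in increasing order. By~\eqref{eq:product}, the contribution of $S$ is
\[
\alpha\,G(C)\cdot c_N(s+|T|)\,\bigl[\,G_i\,G(N_{K-1-s}(T))-G(N_{K-s}(T))\,\bigr]\beta .
\]
Summing over $T$, over the sets $C$ of size $s$, and over $s$ gives~\eqref{eq:cut}.
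\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
In $F_i(s)$, the sets that avoid $i$ sum to $F_{i-1}(s)$. The others are $C\cup\{i\}$ with $C\subseteq[i-1]$ and
$|C|=s-1$, and $G(C\cup\{i\})=G(C)\,G_i$. This proves~\eqref{eq:Frec}.

In $H_{i-1}(s,k)$, the sets that avoid $i$ sum to $H_i(s,k)$. The others are $\{i\}\cup T$ with $T\subseteq(i,N]$. Such
a set has the coefficient $c_N(s+1+|T|)$, and $G(N_k(\{i\}\cup T))=G_i\,G(N_{k-1}(T))$ because $k\ge1$. This
proves~\eqref{eq:Hrec}.

The first three boundary values are immediate from~\eqref{eq:F} and~\eqref{eq:H}. For the fourth, put
$\sigma_n=\sum_{T\subseteq(i,n]}c_n(s+|T|)$ for $n\ge i$, so that $H_i(s,0)=\sigma_N\,\beta$. For $0\le m\le n-2$,
\[
c_n(m)+c_n(m+1)=\frac{m!\,(n-2-m)!}{n!}\,\bigl[(n-1-m)+(m+1)\bigr]=c_{n-1}(m).
\]
For $n>i$, pairing each $T\subseteq(i,n-1]$ with $T\cup\{n\}$ thus gives $\sigma_n=\sigma_{n-1}$. Hence
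$\sigma_N=\sigma_i=c_i(s)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sweep} and Theorem~\ref{thm:sq}]
An entry of the table $H_{i-1}$ with $k=0$ is given by~\eqref{eq:boundary}. For an entry with $k\ge1$, the two entries
on the right of~\eqref{eq:Hrec} have the same index sum $s+k$ and a first index below $i$, so they lie in the table
$H_i$. By Lemma~\ref{lem:rec} and~\eqref{eq:undo}, the algorithm therefore holds $F_{i-1}$ and $H_i$ when it treats
point $i$. Its output is $\phi_i$ by Proposition~\ref{prop:cut}.

Each table update and each evaluation of~\eqref{eq:cut} consists of $O(K)$ vector operations of cost $O(d)$. The
coefficients $c_i(s)$ with $s\le\min(K,i-1)$ take $O(K)$ operations for each $i$, from $c_i(0)=1/i$ and
$c_i(s)=c_i(s-1)\,s/(i-s)$. The total time is $O(dKN)$. At any moment the algorithm keeps $O(K)$ vectors, besides the
$O(N)$ numbers of input and output, so the space is $O(dK+N)$. By Lemma~\ref{lem:product} we may take $d=3(KW+1)$ for
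the squared loss, which proves Theorem~\ref{thm:sq}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:class}}

For soft labels, use $\alpha$ and the matrices of Lemma~\ref{lem:product} with $r_j=a_j\mathbf 1[y_j=\yv]$. Let $\beta$
be zero in block $0$ and $(0,1/\omega,0)^\top$ in each block $\omega\ge1$. Then $\alpha\beta=0$, and
$\alpha G(C)\beta=R(C)/A(C)$ for $1\le|C|\le K$.

For hard labels, index single coordinates by $\omega=-KW,\dots,KW$, and let $\alpha$ be the unit vector at $0$. Let
$G_j$ shift a row vector by $a_j$ if $y_j=\yv$ and by $-a_j$ otherwise, discarding what leaves the range. For
$|C|\le K$, the vector $\alpha G(C)$ is the unit vector at the signed total weight of $C$. So
$\beta_\omega=\mathbf 1[\omega\ge0]$ gives the utility. In both cases Proposition~\ref{prop:sweep} applies with
$d=O(KW)$.\qed

\subsection{Proof of Proposition~\ref{prop:float}}

Call $(1+\delta)^{\pm1}$ with $|\delta|\le u$ a rounding factor. If $Ju<1$, a product of at most $J$ rounding factors is
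within $Ju/(1-Ju)$ of $1$ \citep[Lemma~3.1]{higham2002}. Each computed entry of $G_j$ or $\beta$ is the exact entry
times $O(1)$ rounding factors, and each computed coefficient in~\eqref{eq:boundary} carries $O(K)$ of them.

Expand the computed value of point $i$ into monomials in these numbers, without cancelling any terms. Rows and columns of
$G_j$ have at most three nonzero entries, so a monomial gains $O(1)$ rounding factors in each of the at most $N-1$ table
updates that it passes through. It gains $O(K)$ from its one coefficient and $O(d+K)$ from the evaluation
of~\eqref{eq:cut}. In all it carries at most $J=O(N+KW)$ factors.

It remains to add up the absolute values of the exact monomials. Their sum is~\eqref{eq:cut} with $|r_j|$ for $r_j$, with
the entries of $\beta$ replaced by their absolute values, and with $+$ for $-$. The first two changes turn $v$ into a
utility $\bar v$ with $0\le\bar v\le B^2$, by the proof of Lemma~\ref{lem:product} and $|r_j|\le Ba_j$. By the proof of
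Proposition~\ref{prop:cut}, the sum is at most
$\sum_{S\not\ni i}c_N(|S|)\,[\bar v(S\cup\{i\})+\bar v(S)]\le2B^2$.\qed

\section{Proofs for Section~\ref{sec:cont}}

For an integer $n\ge1$, put $t_\ell=e^{\ell/n-n}/(Kw_{\max})$ for $\ell\in\mathbb Z$. Let $L$ be the least index with
$t_L>e^n/w_{\min}$. Then
\begin{equation}
1\le L\le1+n\bigl(2n+\ln(Kw_{\max}/w_{\min})\bigr).
\label{eq:L}
\end{equation}

\begin{lemma}[A sum of exponentials]
\label{lem:exp}
The function $q(A)=\frac1n\sum_{\ell=0}^{L-1}t_\ell^2\,e^{-t_\ell A}$ satisfies $|A^2q(A)-1|\le25\,e^{-n}$ for
$w_{\min}\le A\le Kw_{\max}$.
\end{lemma}

\begin{proof}
Let $\psi(x)=\exp(2x-e^x)$ and $x_\ell=\ln(t_\ell A)=x_0+\ell/n$, so that
$A^2q(A)=\frac1n\sum_{\ell=0}^{L-1}\psi(x_\ell)$. The function $\psi$ is entire and is a Schwartz function on the real
line. Its transform $\hat\psi(\xi)=\int\psi(x)e^{-\mathrm i\xi x}dx$ has $\hat\psi(0)=\int_0^\infty te^{-t}dt=1$. For
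$|\theta|\le\pi/3$ we have $|\psi(x+\mathrm i\theta)|\le\exp(2x-e^x/2)$, which vanishes as $x\to\pm\infty$ and has
integral $4$. Moving the line of integration to $\theta=-\frac\pi3\operatorname{sgn}\xi$ gives
$|\hat\psi(\xi)|\le4e^{-\pi|\xi|/3}\le4e^{-|\xi|}$. By Poisson summation,
\[
\Bigl|\frac1n\sum_{\ell\in\mathbb Z}\psi(x_\ell)-1\Bigr|
\le\sum_{m\ne0}|\hat\psi(2\pi mn)|\le\frac{8}{e^{2\pi n}-1}\le e^{-n}.
\]
The terms omitted from $q$ have $x_\ell<-n$ if $\ell<0$, and $x_\ell>n$ if $\ell\ge L$. Moreover
$\psi(x)\le6e^{-|x|}$: for $x\le0$ use $\psi(x)\le e^{2x}$, and for $x\ge0$ use $\exp(e^x)\ge e^{3x}/6$. Each of the two
tails therefore contributes at most $6e^{-n}/\bigl(n(1-e^{-1/n})\bigr)\le12\,e^{-n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
Let $n$ be the least integer with $e^n\ge50B^2/\varepsilon$. Then $1\le n=O(\lambda)$, and~\eqref{eq:L} gives the
claimed bound on $L$. For $0\le\ell<L$, let $v_\ell$ be the utility in product form with
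\[
\alpha=(1,0,0),\qquad G_j=e^{-t_\ell w_j}P(r_j),\qquad \beta=(0,0,-t_\ell^2/n)^\top,
\]
and put $\tilde v(S)=v(\emptyset)\,\mathbf 1[S=\emptyset]+\sum_\ell v_\ell(S)$. The first summand gives every point the
value $-v(\emptyset)/N$. Since~\eqref{eq:shapley} is linear in the utility, $L$ runs of Algorithm~\ref{alg:sweep} with
$d=3$ yield all values of $\tilde v$, using $O(NKL)$ operations and exponentials.

We have $\tilde v(\emptyset)=v(\emptyset)$. For a nonempty $S$, let $A$ and $R$ be the totals of $N_K(S)$. Then
$\tilde v(S)=-R^2q(A)$ by~\eqref{eq:P}, and $w_{\min}\le A\le Kw_{\max}$ and $|R|\le BA$. Lemma~\ref{lem:exp} gives
\[
|\tilde v(S)-v(S)|=\frac{R^2}{A^2}\,\bigl|A^2q(A)-1\bigr|\le25B^2e^{-n}\le\frac\varepsilon2 .
\]
Each marginal contribution thus changes by at most $\varepsilon$. So does each Shapley value, because the coefficients
in~\eqref{eq:shapley} are positive and add up to $1$.
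\end{proof}

\end{document}
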